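\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\def\uE{{\mathbb E}}
\def\uW{{\mathbb W}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}

\begin{document}

\title{On Recovery and Collapse of Fast Retrial\\ Beyond Its Stability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-step random access with fast retrial, $N$ buffered devices share $L$ preambles and re-transmit without backoff. Simulations that start from empty queues show short delays even above the stability limit. In this paper, we ask from which backlogs such an overloaded system can recover. We consider independent Poisson arrivals of a common rate $\lambda$ and large systems with a fixed ratio $\eta=N/L>1$, where $e^{-\eta}<\lambda<(e\eta)^{-1}$. The answer is given in terms of $Z=\sum_n e^{-\gamma x_n}$, where $x_n$ is the backlog of device $n$ and $-\gamma$ is the negative root of the quality-of-service (QoS) equation under saturation. If $Z/L$ is below $1$ by a fixed margin, the system collapses permanently. If $Z/L$ is above an explicit constant $u$ by a fixed margin, it recovers for an exponentially long time. Both statements hold except with exponentially small probability. The constant $u$ is the best possible at every load. It tends to $1$ as the overload $\delta=\lambda-e^{-\eta}$ vanishes, so the test is asymptotically exact. For small $\delta$, we also show that an initially empty system lives for $\delta^{-\Theta(N)}$ slots, and that finite buffers have a critical size of order $\delta^{-1}\ln(1/\delta)$. Below this order the stationary loss rate is exponentially small in the buffer size, and above it the loss rate is at least $\delta/2$.
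\end{abstract}

\begin{IEEEkeywords}
Fast Retrial; Multichannel ALOHA; Metastability; Buffer Sizing
\end{IEEEkeywords}

\section{Introduction}

Delay-sensitive machine-type communication (MTC) favors two-step random access, in which a device sends a preamble and a data packet together. When two devices pick the same preamble, the quickest remedy is fast retrial \cite{YJChoi06} \cite{Mutairi13}: each draws a new preamble and tries again in the next slot. With queues at the devices, this is a buffered multichannel ALOHA system without backoff.

In \cite{Choi20}, this system is analyzed for $N$ devices and $L$ preambles under the stability condition
\[
\lambda<\lambda_{\rm max}=(1-1/L)^{N-1},
\]
and a quality-of-service (QoS) exponent is derived by treating the devices as independent. With $\eta=N/L$, we have $\lambda_{\rm max}\approx e^{-\eta}$, while the fixed-point equation of \cite{Choi20} has solutions up to the larger rate $(e\eta)^{-1}$. The simulations in \cite{Choi20} show short queues beyond $\lambda_{\rm max}$, and it is suggested there that the system can be stable at such rates. For equal arrival rates it cannot be, by the usual saturation argument (cf. \cite{TM79}): once all queues are long, they grow forever with positive probability. The short queues are therefore metastable. Since MTC traffic comes in bursts, it is natural to ask how much backlog this metastable regime can absorb.

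Bistability of ALOHA has been known since \cite{CH75}, and the time to failure of the infinite-population model is studied in \cite{DS93}. In those models the state is a single number. With buffers, the state is a whole distribution of queue lengths. The equilibria of buffered ALOHA are studied in \cite{VS07} \cite{Dai12}, and \cite{VS07} points out that several fixed points indicate metastability. In \cite{BMP08}, ergodicity is related to global stability of the mean-field dynamics. Metastability under exponential backoff is considered in \cite{CMB26}. The closest diffusion model is that of \cite{BHJ25}, where reflected Brownian particles are pulled toward the origin by each other's local times (see also \cite{Atar26}). The particles of \cite{BHJ25} have no drift of their own, and strong feedback then prevails from every initial law. Overload adds an outward drift, so the outcome depends on the initial state. We are not aware of an earlier explicit description of this dependence for buffered ALOHA, or of the two scaling laws below.

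In this paper, we obtain the following results for equal Poisson arrival rates $\lambda\in(e^{-\eta},(e\eta)^{-1})$, as $N\to\infty$ with $\eta>1$ fixed.
\begin{itemize}
\item Let $Z$ be the expected number of devices that would ever empty their queues if the channel stayed saturated. The system collapses if $Z\le(1-\epsilon)L$ and recovers if $Z\ge(u+\epsilon)L$. The constant $u$ is explicit, cannot be lowered, and tends to $1$ as $\delta=\lambda-e^{-\eta}\to0$ (Theorem~\ref{T:1}).
\item For small $\delta$, the logarithm of the lifetime of an initially empty system is of order $N\ln(1/\delta)$ (Theorem~\ref{T:2}).
\item For small $\delta$, the QoS bound of \cite{Choi20} holds in steady state if buffers are limited to $c\delta^{-1}\ln(1/\delta)$ packets. Buffers that are larger by a constant factor lead to congestion and to a much higher loss rate (Theorem~\ref{T:3}).
\end{itemize}
Two of our tools have precedents. Exponential test functions are used to prove blow-up in mean-field models with boundary feedback in \cite{CCP11} (see also \cite{BGTZ20}). Lemma~\ref{L:dec} is a transient relative of the decomposition property of vacation queues \cite{FC85}.

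Section~\ref{S:SM} gives the model. The test for recovery is derived in Section~\ref{S:RC}, and the lifetime and buffer size are studied in Section~\ref{S:LB}. Section~\ref{S:Num} contains numerical values, and Section~\ref{S:Con} concludes.

\subsubsection*{Notation}
Vectors are in boldface and are compared componentwise. The average of the entries of $\bx$ is $\bar x$, and $(x)^+=\max\{0,x\}$. The real branches of the Lambert W function are $\uW_0$ and $\uW_{-1}$. Positive constants $c$ and $C$ may change from line to line and never depend on $N$ or on the initial state.

\section{System Model} \label{S:SM}

Let $x_n(t)$ be the number of packets at device $n$ just before the transmissions of slot $t$. The device is \emph{idle} if $x_n(t)=0$ and \emph{active} otherwise. In every slot, each device draws one of $L$ preambles uniformly and independently, and the active devices transmit. Let $s_n(t)=1$ if no other active device has drawn the preamble of device $n$, and $s_n(t)=0$ otherwise. With buffer size $B\le\infty$,
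\begin{equation}
q_n(t+1)=(x_n(t)-s_n(t))^+,\qquad x_n(t+1)=\min\{B,\ q_n(t+1)+a_n(t+1)\},
\label{EQ:dyn}
\end{equation}
where the $a_n(t)$ are independent Poisson variables of mean $\lambda$. For $B=\infty$, $q_n(t)$ is the queue of \cite{Choi20}. Throughout, $N\to\infty$ with $\eta=N/L>1$ fixed, and
\[
\lambda_0=e^{-\eta}<\lambda<\frac{1}{e\eta},\qquad \delta=\lambda-\lambda_0 .
\]
If $J=J(\bx)$ devices are idle, an active device succeeds with probability
\begin{equation}
p(\bx)=(1-1/L)^{N-J-1}=\lambda_0e^{J/L}+O(1/N),
\label{EQ:p}
\end{equation}
uniformly in $\bx$.

Additional active devices can only cause additional collisions. Hence, with common preamble draws and nested arrivals, $\bx(t)$ is nondecreasing in $\bx(0)$, $\lambda$ and $B$. We refer to this as \emph{monotonicity}. Stopping times are taken with respect to the arrivals, the preamble draws and any auxiliary randomness used up to the formation of $\bx(t)$.

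\begin{mylemma} \label{L:conc}
Let the arrival rate be at most $1$, let $F_t(\bx)=\sum_nf_t(x_n)$ with each $f_t$ being $\ell$-Lipschitz, and put $\Delta_t=F_t(\bx(t))-\uE[F_t(\bx(t))\,|\,\bx(t-1)]$. With absolute constants $c_0,C_0>0$,
\begin{align}
\uE[e^{\beta\Delta_t}\,|\,\bx(t-1)]&\le e^{C_0N\beta^2\ell^2},\qquad |\beta|\ell\le1, \label{EQ:mgf}\\
\Pr\Big(\max_{t\le T}|\Delta_1+\dots+\Delta_t|\ge rN\Big)&\le2\exp\Big(-c_0N\min\Big\{\frac{r^2}{T\ell^2},\frac r\ell\Big\}\Big). \label{EQ:max}
\end{align}
\end{mylemma}
\begin{IEEEproof}
Given $\bx(t-1)$ and the preamble draws, $F_t(\bx(t))$ is a sum of independent terms. The $n$th term differs from its mean by at most $\ell(a_n(t)+1)$, so its centered moment generating function is at most $e^{C\beta^2\ell^2}$. The conditional mean of the sum is a function of the $N$ draws. Changing one draw changes at most three of the $s_n$, and hence changes this function by at most $3\ell$. By McDiarmid's inequality \cite{McD89}, a function $f$ of $k$ independent variables with differences bounded by $d$ satisfies $\ln\uE e^{\beta(f-\uE f)}\le k\beta^2d^2/8$. This proves \eqref{EQ:mgf}. The maximal inequality for the resulting exponential supermartingale gives \eqref{EQ:max}.
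\end{IEEEproof}

A \emph{reference queue} with a deterministic \emph{schedule} $(p_t)$ is the single queue
\[
y(t+1)=(y(t)-b(t))^++a(t+1),
\]
where the $b(t)$ are independent Bernoulli variables with means $p_t$. For a constant schedule $p>\lambda$, it is ergodic and is empty with stationary probability $1-\lambda/p$. The analysis of \cite{Choi20} replaces each device with such a queue, where $p$ is
\[
\tilde p=\exp(\uW_0(-\eta\lambda)),
\]
the larger root of $p\ln(1/p)=\eta\lambda$. Its QoS exponent $\theta^*$ is the positive root of
\begin{equation}
\lambda(e^\theta-1)+\ln(1-p+pe^{-\theta})=0
\label{EQ:qos}
\end{equation}
at $p=\tilde p$.

\section{Recovery and Collapse} \label{S:RC}

\subsection{A Test on the Backlog}

For $\theta>0$, define
\[
Z_\theta(\bx)=\sum_{n=1}^Ne^{-\theta x_n},\qquad A_\theta=e^{-\lambda(1-e^{-\theta})},\qquad \rho(\theta,p)=A_\theta\big(1+p(e^\theta-1)\big).
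\]
For $0<p<\lambda$, the function $\ln\rho(\cdot,p)$ is strictly convex, vanishes at $0$ with negative slope, and tends to infinity. Let $\gamma>0$ be the unique solution of
\begin{equation}
\rho(\gamma,\lambda_0)=1 .
\label{EQ:gamma}
\end{equation}
Thus $-\gamma$ is the negative root of \eqref{EQ:qos} at the saturated success probability $p=\lambda_0$. A queue falls by at most one packet per slot, so a queue served with probability $\lambda_0$ and holding $x$ packets ever empties with probability $e^{-\gamma x}$. Hence $Z_\gamma$ is the quantity $Z$ of the Introduction.

Let $\mu(v)=\lambda_0e^{v-1}/v$, which increases from $\lambda_0$ to $(e\eta)^{-1}$ on $[1,\eta]$. Define $u\in(1,\eta)$ by $\mu(u)=\lambda$, that is,
\begin{equation}
u=-\uW_{-1}\Big(-\frac{\lambda_0}{e\lambda}\Big).
\label{EQ:u}
\end{equation}

\begin{mytheorem} \label{T:1}
Let $B=\infty$, $\eta>1$, $\lambda_0<\lambda<(e\eta)^{-1}$ and $\epsilon>0$. There are $c,T>0$ such that the following hold for all large $N$ and all initial states.
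\begin{enumerate}[(i)]
\item (Collapse) If $Z_\gamma(\bx(0))\le(1-\epsilon)L$, then with probability at least $1-e^{-cN}$, no device is idle in any slot $t\ge N$, and $x_n(t)/t\to\lambda-\lambda_{\rm max}>0$ for every $n$.
\item (Recovery) If $Z_\gamma(\bx(0))\ge(u+\epsilon)L$, then with probability at least $1-e^{-cN}$,
\begin{align*}
p(\bx(t))&\ge u\lambda>\lambda&&\text{for }T\le t\le e^{cN},\\
p(\bx(t))&\ge\tilde p-\epsilon&&\text{for }T\big(1+\max_nx_n(0)\big)\le t\le e^{cN}.
\end{align*}
\end{enumerate}
Moreover, $u$ cannot be lowered. For each $v<u$, there are initial states with $Z_\gamma\ge vL$, and with entries bounded uniformly in $N$, for which the conclusion of (i) holds with some $c>0$.
\end{mytheorem}

Let $\sigma^2=\lambda_0(2-\lambda_0)$. Taylor expansion gives
\begin{equation}
\ln\rho(\theta,\lambda_0)=-\delta\theta+\tfrac12\sigma^2\theta^2+O(\theta^3+\delta\theta^2).
\label{EQ:taylor}
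\end{equation}
As $\delta\to0$, we therefore have $\gamma\sim2\delta/\sigma^2$, while $u-1\sim\sqrt{2\delta/\lambda_0}$. Two consequences are as follows.
\begin{itemize}
\item For a small overload, the boundary between recovery and collapse is the surface $Z_\gamma=L$, up to a factor $1+O(\sqrt\delta)$. This holds however the packets are spread over the devices.
\item Suppose that a burst leaves $b$ packets at every device. A large system recovers if $b<\gamma^{-1}\ln(\eta/u)$ and collapses if $b>\gamma^{-1}\ln\eta$. Thus, the critical burst size is
\begin{equation}
b^*=\big(1+O(\sqrt\delta)\big)\,\frac{\lambda_0(2-\lambda_0)\ln\eta}{2\delta}.
\label{EQ:burst}
\end{equation}
\end{itemize}

\subsection{Drift and Collapse}

An idle device wastes its own chance to transmit, but it raises the success probability of all the others. The next lemma shows that, for $Z_\theta$, the two effects balance near $Z_\theta=L$ when few devices are idle. Let $\psi(\pi)=\pi/(1-e^{-\eta\pi})$, with $\psi(0)=1/\eta$. This function is increasing, and
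\begin{equation}
e^{\eta\pi}(m-\pi)\ge m\qquad\text{if }m\ge\psi(\pi).
\label{EQ:E1}
\end{equation}
Also, $e^j(1-j/v)$ is largest at $j=v-1$. Hence, for $v\ge1$,
\begin{equation}
\lambda_0e^{J/L}(Z-J)\le\mu(v)Z\qquad\text{if }0\le J\le Z\le vL.
\label{EQ:E2}
\end{equation}

\begin{mylemma} \label{L:drift}
Let $Z=Z_\theta(\bx(t))$, $J=J(\bx(t))$ and $Z'=\uE[Z_\theta(\bx(t+1))\,|\,\bx(t)]$.
\begin{enumerate}[(a)]
\item If $Z\le vL$ with $v\ge1$, then $Z'\le(\rho(\theta,\mu(v))+O(1/N))Z+Ne^{-\theta B}$.
\item If $B=\infty$ and $Z\ge N\psi(J/N)$, then $Z'\ge(\rho(\theta,\lambda_0)-O(1/N))Z$.
\end{enumerate}
\end{mylemma}
\begin{IEEEproof}
For $B=\infty$ and $\bx(t)=\bx$, \eqref{EQ:dyn} gives
\begin{equation}
\uE\,e^{-\theta(x_n(t+1)-x_n)}=A_\theta\big(1+(e^\theta-1)p(\bx){\bf 1}\{x_n>0\}\big).
\label{EQ:one}
\end{equation}
Thus $Z'=A_\theta[Z+(e^\theta-1)p(\bx)(Z-J)]$. A finite buffer adds at most $e^{-\theta B}$ per device. Now use \eqref{EQ:p}, with \eqref{EQ:E2} for (a) and \eqref{EQ:E1} for (b).
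\end{IEEEproof}

\begin{mylemma} \label{L:col}
Let $B=\infty$, and fix $v\ge1$ and $\theta>0$ with $\rho(\theta,\mu(v))<1$. If $Z_\theta(\bx(0))\le vL$, the conclusion of Theorem~\ref{T:1}(i) holds.
\end{mylemma}
\begin{IEEEproof}
Write $Z(t)=Z_\theta(\bx(t))$, and let $T_{\rm x}$ be the first $t$ with $Z(t)>vL$. By Lemma~\ref{L:drift}(a), there is $\rho_1<1$ such that $Z'\le\rho_1Z$ before $T_{\rm x}$, for all large $N$. An exit therefore requires a one-slot deviation of at least $(1-\rho_1)vL$, and Lemma~\ref{L:conc} gives $\Pr(T_{\rm x}\le N)\le2Ne^{-cN}$. Also, $\uE[Z(t);T_{\rm x}\ge t]\le\rho_1^tvL$, so
\[
\sum_{t\ge N}\Pr(Z(t)\ge1,\ T_{\rm x}\ge t)\le\frac{vL\rho_1^N}{1-\rho_1}.
\]
Outside these events, $T_{\rm x}=\infty$ and $Z(t)<1$ for all $t\ge N$, so no device is idle. The increments of each queue then agree with those of the saturated system, and the strong law of large numbers gives the growth rate.
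\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:1}(i) and of the optimality of $u$]
As $\theta\to\gamma$, we have $Z_\theta/N\to Z_\gamma/N$ uniformly in the state. Under the hypothesis of (i), we thus have $Z_\theta(\bx(0))\le L$ for a fixed $\theta<\gamma$. Since $\rho(\theta,\lambda_0)<1$, Lemma~\ref{L:col} applies with $v=1$.

Next, let $1\le v<v'<u$. Since $\mu(v')<\lambda$, some $\theta>0$ has $\rho(\theta,\mu(v'))<1$. Let $\lceil vL\rceil$ devices be idle and let the others hold $D$ packets each, where $\eta e^{-\theta D}<v'-v$. Then $Z_\gamma\ge vL$, while $Z_\theta\le v'L$ for large $N$. Lemma~\ref{L:col} applies with $v'$.
\end{IEEEproof}

\subsection{Recovery}

We bound the system by independent reference queues whose idle slots are frequent enough to support their schedule.

\begin{mylemma} \label{L:comp}
Let $y_1,\dots,y_N$ be independent reference queues with a common schedule $(p_t)$ and $\by(0)\ge\bx(0)$. Put $\pi_t=N^{-1}\sum_n\Pr(y_n(t)=0)$. Suppose that $\pi_0\le e^{-\lambda}$ and, for some $\epsilon'>0$,
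\begin{equation}
p_t\le\lambda_0e^{\eta\pi_t}-\epsilon'\qquad\text{for all }t.
\label{EQ:adm}
\end{equation}
For any $B$ and large $N$, there are a coupling with common arrivals and a stopping time $T_{\rm f}$ such that $\Pr(T_{\rm f}\le t)\le te^{-cN}$, where $c=c(\eta,\epsilon')$. Whenever $t+1<T_{\rm f}$,
\[
p(\bx(t))\ge p_t,\qquad q_n(t+1)\le(y_n(t)-b_n(t))^+,\qquad \bx(t+1)\le\by(t+1).
\]
In addition, $x_n(T_{\rm f})\le y_n(T_{\rm f})+1$ for all $n$.
\end{mylemma}
\begin{IEEEproof}
In slot $t$, let $\cA=\{n:y_n(t)>0\}$. Let ${\cal S}$ be the set of members of $\cA$ whose preamble is drawn by no other member of $\cA$. Draw $R$ from the binomial law with parameters $|\cA|$ and $p_t$, independently of the preambles. Choose a uniform $R$-subset of ${\cal S}$ if $R\le|{\cal S}|$, and of $\cA$ otherwise. For $n\in\cA$, let $b_n(t)$ be the indicator of this subset, and draw the other $b_n(t)$ independently. By exchangeability the subset is uniform in $\cA$ given $R$, so $\by$ has the required law.

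Call slot $t$ bad if $R>|{\cal S}|$ or if $|\cA|/N$ differs from $1-\pi_t$ by more than a small constant $\epsilon_1$. The second event has probability at most $2e^{-cN}$, since the $y_n(t)$ are independent. Note that $\pi_t\le e^{-\lambda}$ for all $t$. Outside the second event, we therefore have $|\cA|\ge cN$ and, by \eqref{EQ:adm},
\[
\frac{\uE[\,|{\cal S}|\mid\cA\,]}{|\cA|}=(1-1/L)^{|\cA|-1}\ge p_t+\epsilon'/2 .
\]
One draw changes $|{\cal S}|$ by at most $2$, so the first event then has probability at most $2e^{-cN}$ by McDiarmid's inequality.

Let $T_{\rm f}-1$ be the first bad slot. If $\bx(t)\le\by(t)$, all active devices lie in $\cA$. If the slot is not bad, it follows that $p(\bx(t))\ge p_t$ and that $s_n(t)\ge b_n(t)$ for each active $n$. The claims follow by induction, and the first bad slot costs at most one packet per device.
\end{IEEEproof}

The remaining difficulty is that \eqref{EQ:E1} is useful only while the idle fraction is small, and a large idle fraction might be short-lived. The next lemma removes this difficulty at the price of adding a stationary queue to the initial state.

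\begin{mylemma} \label{L:dec}
Let $\lambda<p^+\le1$, and let $Y$ have the stationary law of a reference queue with constant schedule $p^+$. Suppose that $p_t\le p^+$ for all $t$, and that $y(0)$ is the sum of $Y$ and an independent nonnegative integer variable. Then the law of every $y(t)$ has this form. Moreover, $\Pr(y(t+1)=0)\ge\Pr(y(t)=0)$ whenever $p_t=p^+$.
\end{mylemma}
\begin{IEEEproof}
Let $A(z)=e^{\lambda(z-1)}$ and $G(z)=\uE z^Y$. A slot with service probability $p$ maps a probability generating function (PGF) $F$ to
\[
A(z)\big[F(z)(1-p+p/z)+pF(0)(1-1/z)\big].
\]
Since $G$ is fixed when $p=p^+$,
\[
p^+A(z)G(0)(1-1/z)=G(z)\big[1-A(z)(1-p^++p^+/z)\big].
\]
Substitution shows that $GH$ is mapped to $G\hat H$, where
\[
\hat H(z)=(H(z)-H(0))\Big(1-p+\frac pz\Big)A(z)+H(0)\Big[\frac p{p^+}+\Big(1-\frac p{p^+}\Big)A(z)\Big].
\]
If $H$ is a PGF and $p\le p^+$, this is a power series with nonnegative coefficients and $\hat H(1)=1$. If $p=p^+$, then $\hat H(0)\ge H(0)$.
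\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:1}(ii)]
Take $p^+=u\lambda=\lambda_0e^{u-1}<1$. Let $y_n(0)=x_n(0)+Y_n$, where the $Y_n$ are independent copies of $Y$. Then $\pi_0\le\Pr(Y=0)\le e^{-\lambda}$. For any schedule, $m_t=N^{-1}\sum_n\uE e^{-\theta y_n(t)}$ satisfies
\begin{equation}
m_{t+1}=A_\theta\big[m_t+(e^\theta-1)p_t(m_t-\pi_t)\big].
\label{EQ:m}
\end{equation}
Apply this identity to the stationary queue at $\theta=\gamma$. By \eqref{EQ:gamma} and $\Pr(Y=0)=1-1/u$,
\[
\uE e^{-\gamma Y}=\frac{1-1/u}{1-\lambda_0/p^+}=\frac\eta u\,\psi\Big(\frac{u-1}\eta\Big).
\]
At $\theta=\gamma$, the hypothesis thus gives $m_0\ge(1+\epsilon/u)\psi((u-1)/\eta)$. By continuity, we can fix $\theta>\gamma$ and then $\lambda_-<\lambda_0$, independently of $N$ and $\bx(0)$, so that
\[
\rho(\theta,\lambda_-)>1\quad\text{and}\quad m_0\ge\psi(\pi^+),\qquad\text{where }\lambda_-e^{\eta\pi^+}=p^+ .
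\]
Define the schedule recursively by
\begin{equation}
p_t=\min\{\lambda_-e^{\eta\pi_t},\ p^+\}.
\label{EQ:sched}
\end{equation}
It satisfies \eqref{EQ:adm} with $\epsilon'=\lambda_0-\lambda_-$.

If $\pi_t<\pi^+$ and $m_t\ge\psi(\pi^+)$, then \eqref{EQ:E1} and \eqref{EQ:m} give $m_{t+1}\ge\rho(\theta,\lambda_-)m_t$. Since $m_0\ge1/\eta$ and $m_t\le1$, we must have $\pi_t\ge\pi^+$ for some $t\le T$, where $T$ is a constant. In that slot $p_t=p^+$, so Lemma~\ref{L:dec} gives $\pi_{t+1}\ge\pi_t$. By induction, $p_t=p^+$ for all $t\ge T$. Lemma~\ref{L:comp} now gives the first bound in (ii).

For the second bound, let $\Phi(p)=e^{-\eta\lambda/p}$. The set on which $\Phi(p)>p$ is an open interval with right endpoint $\tilde p$. It contains $p^+$ because $1<u<\eta$. Suppose that the schedule equals some $p\in[p^+,\tilde p)$ from time $t_0$ on. A queue holding $y$ packets empties within mean time $y/(p-\lambda)$, and afterwards lies below a stationary copy. Hence, for $t>t_0$,
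\[
\pi_t\ge1-\frac\lambda p-\frac{\max_nx_n(0)+\uE Y+\lambda t_0}{(p-\lambda)(t-t_0)} .
\]
From a time $t_1\le C(1+t_0+\max_nx_n(0))$ on, we therefore have $\lambda_0e^{\eta\pi_t}\ge(p+3\Phi(p))/4$. Raise the schedule to $(p+\Phi(p))/2$ from $t_1$ on. This can only increase $\pi_t$, so \eqref{EQ:adm} still holds with a positive margin. The iterates of $p\mapsto(p+\Phi(p))/2$ increase to $\tilde p$, and so exceed $\tilde p-\epsilon$ after a fixed number of steps. Lemma~\ref{L:comp} completes the proof.
\end{IEEEproof}

\section{Lifetime and Buffer Size} \label{S:LB}

\subsection{Scaling Laws for a Small Overload}

Without external bursts, the system has to reach the collapse region of Theorem~\ref{T:1} through its own fluctuations. Let $T_{\rm life}$ be the last slot in which some device is idle.

\begin{mytheorem} \label{T:2}
For each $\eta>1$, there are $c,C,\delta_0>0$ such that, for $0<\delta<\delta_0$, $B=\infty$ and $\bx(0)={\bf 0}$,
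\[
\lim_{N\to\infty}\Pr\big(\delta^{-cN}\le T_{\rm life}\le\delta^{-CN}\big)=1 .
\]
\end{mytheorem}

For finite $B$ and $L\ge2$, the chain \eqref{EQ:dyn} is finite and irreducible. Let $d_B$ be the stationary mean number of packets dropped per device and per slot.

\begin{mytheorem} \label{T:3}
For each $\eta>1$, there are $c,C,\delta_0>0$ such that the following hold in steady state, for fixed $0<\delta<\delta_0$ and fixed finite $B$.
\begin{enumerate}[(i)]
\item If $1\le B\le c\,\delta^{-1}\ln(1/\delta)$, then for every integer $\tau\ge1$,
\[
\limsup_{N\to\infty}\Pr(q_n\ge\tau)\le e^{-\theta^*\tau},\qquad \limsup_{N\to\infty}d_B\le\frac{e^{-\theta^*B}}{1-e^{-\theta^*}} .
\]
\item If $B\ge C\delta^{-1}\ln(1/\delta)$, then
\[
\liminf_{N\to\infty}\uE x_n\ge B/2,\qquad \liminf_{N\to\infty}d_B\ge\delta/2 .
\]
\end{enumerate}
\end{mytheorem}

Since $\tilde p>1/e>\eta\lambda$, the exponent $\theta^*$ stays bounded away from zero as $\delta\to0$. A well-chosen buffer therefore loses at most $\delta^{c/\delta}$ packets per device and slot, while a very large one loses at least $\delta/2$.

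In the rest of this section, constants depend only on $\eta$ unless stated otherwise. We take $\delta$ small, and then $N$ large depending on $\delta$ and $B$.

\subsection{Leaving the Low-Delay Regime}

The factor $\ln(1/\delta)$ counts the scales of backlog between $1$ and $1/\delta$. We show that crossing each scale has a cost of order $N$ in the exponent.

\begin{mylemma} \label{L:att}
There are constants $\xi_0\ge1$, $r_0\ge2$ and $c_1,\kappa>0$ with the following property. Let $B\le\infty$, $\xi_0\le\xi\le\kappa/\delta$ and $\bar x(0)\le\xi$. Then there is a stopping time $1\le T_{\rm e}\le2N^2$ such that
\[
\Pr(\bar x(T_{\rm e})>\xi_0)\le e^{-c_1N},\qquad \Pr\Big(\max_{t\le T_{\rm e}}\bar x(t)>r\xi\Big)\le e^{-c_1rN}\quad(r\ge r_0).
\]
\end{mylemma}
\begin{IEEEproof}
Fix $1/\eta<\nu_1<\nu<1$. Let $\pi_*\in(0,\nu)$ solve $\psi(\pi_*)=\nu$, and put $p_*=\lambda_0e^{\eta\pi_*}<1$. Then $\pi_*=\nu(1-\lambda_0/p_*)$.

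For $p_1\in(p_*,1)$, consider a reference queue with arrival rate $\lambda_0$ and constant schedule $p_1$. Let $f_k(x)$ be the probability that it is empty after $k$ slots when started from $x$. Then $f_k$ is nonincreasing, $f_k(x)=0$ for $x>k$, and $f_k(0)\to1-\lambda_0/p_1$. We can therefore fix $p_1$, an integer $M\ge1$ and $\epsilon_2>0$ so that
\begin{equation}
\frac{\pi_*-\epsilon_2}{f_M(0)}-\epsilon_2\ge\nu_1 .
\label{EQ:M}
\end{equation}
Take $\xi_0\ge M$. By monotonicity, we may set $B=\infty$ and add $M$ packets to every queue, so that $\bar x(0)\le2\xi$. Let $T_{\rm i}$ be the first $t$ with $J(\bx(t))>\pi_*N$. Then $T_{\rm i}\ge M$.

\emph{Step 1: many devices become idle.} Let $\theta=(2\xi)^{-1}\ln(2/(1+\nu))$. By Jensen's inequality, $Z_\theta(\bx(0))\ge(1+\nu)N/2$. If $\xi_0$ is large and $\kappa$ is small, then $\theta$ and $\delta/\theta$ are small, and \eqref{EQ:taylor} gives $\rho(\theta,\lambda_0)\ge1+\sigma^2\theta^2/4$. By Lemma~\ref{L:drift}(b), $Z_\theta$ has drift at least $c'\theta^2N$, for a constant $c'>0$, while $t<T_{\rm i}$ and $Z_\theta\ge\nu N$.

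Put $T_1=\lceil2/(c'\theta^2)\rceil\le C\xi^2$. By \eqref{EQ:max} with $\ell=\theta$, the martingale part of $Z_\theta$ stays within $(1-\nu)N/2$ up to time $T_1$, except with probability $2e^{-cN}$. In that case $Z_\theta\ge\nu N$ up to time $\min\{T_{\rm i},T_1\}$, and $T_{\rm i}>T_1$ would force $Z_\theta>N$. Hence $\Pr(T_{\rm i}>T_1)\le2e^{-cN}$.

\emph{Step 2: many queues are then short.} Before $T_{\rm i}$ we have $p(\bx(k))\le p_1$, and the arrival rate is at least $\lambda_0$. For fixed $t\ge M$, the process $\sum_nf_{t-k}(x_n(k))$, $t-M\le k\le t$, therefore has nonpositive drift while $k<T_{\rm i}$. Its final value is $J(\bx(t))$. Apply \eqref{EQ:max} and a union bound over $t\le T_1$. Except with probability $e^{-cN}$, we obtain $T_{\rm i}\le T_1$ and
\[
\pi_*N<f_M(0)\,\big|\{n:x_n(T_{\rm i}-M)\le M\}\big|+\epsilon_2N .
\]
With a similar exception, at most $MN$ packets arrive in any $M$ consecutive slots up to $T_1$. At most $\epsilon_2N$ devices then receive more than $M/\epsilon_2$ packets in such a window. By \eqref{EQ:M}, the event
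\[
E=\{T_{\rm i}\le T_1,\text{ and }x_n(T_{\rm i})\le M'\text{ for at least }\nu_1N\text{ devices}\},\qquad M'=M+M/\epsilon_2,
\]
has probability at least $1-e^{-cN}$. Outside $E$, set $T_{\rm e}=\min\{T_{\rm i},T_1\}$.

\emph{Step 3: growth up to time $T_1$.} The function $\varphi(x)=\sqrt{\xi^2+x^2}$ has $\varphi'(0)=0$, $0\le\varphi'\le1$ and $\varphi''\le1/\xi$ on $x\ge0$. Since $\lambda-p(\bx)\le2\delta\le2\kappa/\xi$, each $\varphi(x_n(t))$ has drift at most $C/\xi$. The average of these terms is at most $3\xi$ initially, and $T_1\le C\xi^2$. Thus, for a large constant $r_0$, \eqref{EQ:max} gives
\begin{equation}
\Pr\Big(\max_{t\le T_1}\bar x(t)>r\xi/2\Big)\le2e^{-crN},\qquad r\ge r_0 .
\label{EQ:grow}
\end{equation}

\emph{Step 4: draining.} Recall that $\gamma\to0$ and $u\to1$ as the arrival rate decreases to $\lambda_0$. We can therefore fix $\lambda_1>\lambda_0$ for which $\nu_1\eta e^{-\gamma(\lambda_1)M'}>u(\lambda_1)$. For small $\delta$, we have $\lambda\le\lambda_1$. On $E$, restart the clock at $T_{\rm i}$, dominate the system by one with arrival rate $\lambda_1$, and apply Lemma~\ref{L:comp} with the schedule \eqref{EQ:sched} for that rate. The constants of this construction depend only on $\eta$. Set $T_{\rm e}=T_{\rm i}+\min\{T_{\rm f},N^2\}$.

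Let $y_n^0$ be the reference queue $y_n$ started from $Y_n$ instead of $x_n(T_{\rm i})+Y_n$. Then $y_n\le x_n(T_{\rm i})+y_n^0$, and $y_n=y_n^0$ once $y_n$ has emptied. The variable $y_n^0(t)$ is at most the sum of $Y_n$, the arrivals of the first $T$ slots, and a stable queue started empty. Hence $\uE e^{cy_n^0(t)}\le C$ for all $t$. By independence, if $\xi_0$ is large,
\begin{equation}
\Pr(\bar y^0(t)\ge r)\le e^{-crN},\qquad r\ge\xi_0 .
\label{EQ:y0}
\end{equation}
For $t\le T_{\rm f}$, we have $\bar x(T_{\rm i}+t)\le\bar x(T_{\rm i})+\bar y^0(t)+1$. The second claim follows from \eqref{EQ:grow}, \eqref{EQ:y0} and a union bound over $t\le N^2$.

Finally, except with probability $e^{-cN}$, the event $E$ occurs, $T_{\rm f}>N^2$, and every $x_n(T_{\rm i})$ is at most $r_0\xi N$. After $T$ slots, a nonempty reference queue has a fixed negative drift. By a Chernoff bound, all the $y_n$ empty by time $N^2$, with a further exception of probability $e^{-cN}$. Then $\bar x(T_{\rm e})\le\bar y^0(N^2)$, and \eqref{EQ:y0} gives the first claim.
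\end{IEEEproof}

Decrease $\kappa$, if necessary, so that $\eta e^{-3\kappa/\sigma^2}>1$, and define
\[
\cG=\{\bx:\bar x\le\xi_0\},\qquad \cB=\{\bx:\bar x>\kappa/\delta\}.
\]
Since $\gamma\sim2\delta/\sigma^2$ and $u\to1$, Jensen's inequality gives, for some $\epsilon>0$,
\begin{equation}
Z_\gamma(\bx)\ge Ne^{-\gamma\kappa/\delta}\ge(u+\epsilon)L\qquad\text{for all }\bx\notin\cB .
\label{EQ:notB}
\end{equation}

\begin{mylemma} \label{L:bar}
For any $B\le\infty$ and any state in $\cG$, the probability of reaching $\cB$ before returning to $\cG$ is at most $\delta^{c_2N}$, where $c_2>0$.
\end{mylemma}
\begin{IEEEproof}
Let $\xi_k=\xi_0r_0^k$, and let $k^*\ge c\ln(1/\delta)$ be the largest $k$ with $\xi_k\le\kappa/\delta$. For $k\le k^*$, let $h_k$ be the largest probability, over states with $\bar x\le\xi_k$, of reaching $\cB$ before visiting $\cG$ at a positive time. Put $h_k=1$ for $k>k^*$.

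For $k<k^*$, apply Lemma~\ref{L:att} with $\xi=\xi_k$. For $j\ge2$, the maximum of $\bar x$ up to $T_{\rm e}$ lies in $(\xi_{k+j-1},\xi_{k+j}]$ with probability at most $e^{-c_1jN}$, since $r_0^{j-1}\ge j$. If the maximum is at most $\xi_{k+1}$, then $\cB$ has not been reached, and $\bx(T_{\rm e})\in\cG$ outside an event of probability $e^{-c_1N}$. By the strong Markov property,
\[
h_k\le\sum_{j\ge1}e^{-c_1jN}h_{k+j},\qquad k<k^* .
\]
The bound $h_k\le e^{-c_1N(k^*-k)/2}$ is trivial for $k\ge k^*$. It follows for smaller $k$ by backward induction, because $\sum_{j\ge1}e^{-c_1jN/2}\le1$. Take $k=0$.
\end{IEEEproof}

\subsection{Entering and Leaving Congestion}

Let $Q$ be the law of the system when the arrival rate in slots $t=1,\dots,T$ is changed to deterministic values $\lambda'_t$. The likelihood ratio of one Poisson variable has second moment $e^{(\lambda'_t-\lambda)^2/\lambda}$. By the Cauchy--Schwarz inequality, any event $E$ determined by time $T$ satisfies
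\begin{equation}
\Pr(E)\ge Q(E)^2\exp\Big(-\frac N\lambda\sum_{t=1}^T(\lambda'_t-\lambda)^2\Big).
\label{EQ:com}
\end{equation}
In this subsection, we put $\theta=\delta/\sigma^2$ and assume that $e^{-\theta B}\le\theta^5$, allowing $B=\infty$. By \eqref{EQ:taylor},
\begin{equation}
\rho(\theta,\lambda_0)\le1-\sigma^2\theta^2/4 .
\label{EQ:contr}
\end{equation}

\begin{mylemma} \label{L:climb}
From any state, the set $\{Z_\theta\le L\}$ is reached within $T_2$ slots with probability at least $\delta^{C_2N}$. For finite $B$, the same holds for the set $\{Z_\theta\le8Ne^{-\theta B}/(\sigma\theta)^2\}$. Here $T_2$ may depend on $\delta$ and $B$, but not on $N$.
\end{mylemma}
\begin{IEEEproof}
Let $\theta_k=2^k\theta$, and let $m\le C\ln(1/\delta)$ be the largest $k$ for which $\theta_k$ is below a small fixed constant. We construct $Q$. First use one slot with a large constant arrival rate. By the law of large numbers, $Z_{\theta_m}\le L$ after that slot with $Q$-probability tending to $1$.

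Then run stages $k=m,\dots,1$, with arrival rate $\lambda_0+\sigma^2\theta_k$ in stage $k$. At this rate, \eqref{EQ:contr} holds for $\theta_k$. Let $z(t)=Z_{\theta_k}(\bx(t))/N$. By Lemmas~\ref{L:conc} and~\ref{L:drift}(a), whenever $z(t)\le1/\eta$,
\begin{equation}
z(t+1)\le(1-\sigma^2\theta_k^2/4)z(t)+e^{-\theta_kB}+o(1)
\label{EQ:rec}
\end{equation}
with probability tending to $1$. Since $e^{-\theta_kB}\le\theta_k^5$, this keeps $z\le1/\eta$ and gives $z\le1/\eta^2$ after $C/\theta_k^2$ slots. We end the stage there. The next stage can start, because
\[
Z_{\theta_{k-1}}\le\sqrt{NZ_{\theta_k}}\le L .
\]
The first slot and each stage add at most $CN$ to the exponent in \eqref{EQ:com}, which proves the first claim. For the second, continue at the true arrival rate and iterate \eqref{EQ:rec} with $k=0$.
\end{IEEEproof}

For finite $B$, let $\Omega=\theta B/2$ and define
\[
V_\omega(\bx)=\sum_n\ln\big(1+(e^\omega-1)e^{-\theta x_n}\big)-L\omega,\qquad V=\min_{0\le\omega\le\Omega}V_\omega,\qquad \cH=\{V\le-L\Omega/2\}.
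\]
Here $e^V$ is a Chernoff bound on the probability that at least $L$ of $N$ independent events, with probabilities $e^{-\theta x_n}$, occur. On the second set of Lemma~\ref{L:climb}, we have $V\le e^\Omega Z_\theta-L\Omega\le8N\theta^{1/2}/\sigma^2-L\Omega$. That set is therefore contained in $\cH$.

\begin{mylemma} \label{L:stay}
The set $\{Z_\theta\ge L\}$ is disjoint from $\cH$. From any state in $\cH$, the probability of reaching it before returning to $\cH$ is at most $e^{-c_3\delta BN}$, where $c_3>0$.
\end{mylemma}
\begin{IEEEproof}
The function $\omega\mapsto V_\omega$ is convex and vanishes at $0$. Its derivative is $W-L$, where
\[
W=\sum_nw_n,\qquad w_n=\frac{e^{\omega-\theta x_n}}{1+(e^\omega-1)e^{-\theta x_n}}\in(0,1].
\]
Idle devices have $w_n=1$, and $W=Z_\theta$ at $\omega=0$. In particular, $V=0$ on $\{Z_\theta\ge L\}$.

Let $Z_\theta(\bx)<L$ and $\bx\notin\cH$, and let $\omega>0$ be the minimizer. If $\omega<\Omega$, then $W=L$. If $\omega=\Omega$, then $W\le L$, and convexity gives $-L\Omega/2<V\le\Omega(W-L)$. In both cases, $L/2\le W\le L$.

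Put $\chi=1-e^{-\omega}$. By $\ln z\le z-1$ and \eqref{EQ:one}, the drift of $V_\omega$ at $\bx$ is at most
\[
\chi\Big\{A_\theta\big[W+(e^\theta-1)p(\bx)(W-J)\big]-W+Ne^{\omega-\theta B}\Big\},
\]
where the last term accounts for the buffer and is at most $N\theta^{5/2}$. Apply \eqref{EQ:E2} to $W$ with $v=1$, and then \eqref{EQ:contr}. The drift is then at most $-c\chi\theta^2N$. The summands of $V_\omega$ are $\chi\theta$-Lipschitz, and $V\le V_\omega$ with equality at $\bx$. For a small constant $\beta>0$, \eqref{EQ:mgf} thus gives
\[
\uE\big[e^{\beta(V(\bx(1))-V(\bx))}\,\big|\,\bx(0)=\bx\big]\le\exp\big(-c\beta\chi\theta^2N+C_0\beta^2\chi^2\theta^2N\big)\le1 .
\]
So $e^{\beta V}$ is a supermartingale until $\cH$ or $\{Z_\theta\ge L\}$ is reached. One slot raises $V$ by at most $\theta N$. By optional stopping, the probability in question is at most $e^{\beta(\theta N-L\Omega/2)}\le e^{-c_3\delta BN}$.
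\end{IEEEproof}

\subsection{Proofs of the Scaling Laws}

\begin{IEEEproof}[Proof of Theorem~\ref{T:2}]
By Lemma~\ref{L:climb} and the Markov property, $\{Z_\theta\le L\}$ is reached within $\delta^{-2C_2N}$ slots with probability tending to $1$. Lemma~\ref{L:col} and \eqref{EQ:contr} then give the upper bound.

For the lower bound, the complement of $\cB$ is finite and is left almost surely. By Lemma~\ref{L:bar}, with probability tending to $1$, the chain first returns to $\cG$ at least $\lceil\delta^{-c_2N/2}\rceil$ times. Apply Theorem~\ref{T:1}(ii) at the last of these returns, using \eqref{EQ:notB}. With probability tending to $1$, a later slot has $p(\bx(t))>\lambda_{\rm max}$ and hence an idle device.
\end{IEEEproof}

\begin{mylemma} \label{L:flux}
Let ${\cal U}$ and ${\cal V}$ be disjoint sets of states of a finite irreducible chain with stationary law $\Pi$. Suppose that, from every state of ${\cal V}$, the chain reaches ${\cal U}$ within $T$ steps with probability at least $a$. Suppose also that, from every state of ${\cal U}$, it reaches ${\cal V}$ before returning to ${\cal U}$ with probability at most $b$. Then $\Pi({\cal V})\le Tb/a$.
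\end{mylemma}
\begin{IEEEproof}
Passages from ${\cal U}$ to ${\cal V}$ alternate with passages back, so the two have the same stationary rate. Counting the former by their last visit to ${\cal U}$ shows that this rate is at most $b$. A passage back is completed during steps $1,\dots,T$ with probability at least $a\Pi({\cal V})$. Hence $a\Pi({\cal V})\le Tb$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:3}]
(i) Let $D=\max\{2,6/\kappa\}$ and $T=\lceil B/\delta\rceil$, and let $Q$ use the arrival rate $\lambda_0-2D\delta$ for $T$ slots. From any state, each $x_n$ is dominated by a reference queue started from $B$ with constant schedule $\lambda_{\rm max}\ge\lambda_0-D\delta$.

Until that queue empties, it equals $B+S_t$, where the random walk $S_t$ has steps of mean at most $-D\delta$ and second moment at most $2$. Afterwards it lies below a stationary copy, whose mean is at most $1/(D\delta)$ by the drift of its square. Since $B\le D\delta T/2$ and $(z-k)^+\le z^2/(4k)$ for $k>0$, we also have $\uE_Q(B+S_T)^+\le1/(D\delta)$. Hence $\uE_Q\bar x(T)\le\kappa/(2\delta)$ and $Q(\bx(T)\notin\cB)\ge1/2$. By \eqref{EQ:com},
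\[
\Pr(\bx(T)\notin\cB)\ge\tfrac14e^{-C_3\delta BN}.
\]
From outside $\cB$, Lemma~\ref{L:att} leads to $\cG$ within $2N^2$ slots with probability at least $1/2$. Lemmas~\ref{L:bar} and~\ref{L:flux} therefore give
\[
\Pi(\cB)\le8(T+2N^2)\,\delta^{c_2N}e^{C_3\delta BN}.
\]
This tends to $0$ if $C_3\delta B\le(c_2/2)\ln(1/\delta)$.

Now start the chain from $\Pi$. By \eqref{EQ:notB}, with probability tending to $1$, the construction in the proof of Theorem~\ref{T:1}(ii) applies, since Lemma~\ref{L:comp} allows finite $B$. For any small $\epsilon>0$, it dominates the system by reference queues that start below $B+Y_n$. After a time independent of $N$, their schedule is a constant not less than $\tilde p-\epsilon$. Let $N\to\infty$, then $t\to\infty$, and then $\epsilon\to0$. This gives
\[
\limsup_{N\to\infty}\Pr(q_n\ge\tau)\le\Pr(q^*\ge\tau),
\]
where $q^*=(y^*-b)^+$ and $y^*$ is the stationary reference queue with schedule $\tilde p$.

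The variable $q^*$ is distributed as the supremum of a random walk whose steps $a-b$ satisfy $\uE e^{\theta^*(a-b)}=1$. Kingman's martingale bound \cite{Kingman64} gives $\Pr(q^*\ge\tau)\le e^{-\theta^*\tau}$. Finally, $d_B=\uE(q_n+a-B)^+$, where $q_n\le B$ and $a$ is an independent Poisson variable. Thus
\[
\limsup_{N\to\infty}d_B\le\uE(y^*-B)^+=\sum_{\tau\ge B}\Pr(y^*>\tau)\le\sum_{\tau\ge B}\Pr(q^*\ge\tau),
\]
which proves (i).

(ii) Let $\theta=\delta/\sigma^2$. For large $C$, the assumption on $B$ implies $e^{-\theta B}\le\theta^5$. Lemmas~\ref{L:climb}, \ref{L:stay} and~\ref{L:flux} give
\[
\Pi(Z_\theta\ge L)\le T_2\,\delta^{-C_2N}e^{-c_3\delta BN},
\]
which tends to $0$ if $C>C_2/c_3$. Take stationary expectations in Lemma~\ref{L:drift}(a), using $Z_\theta\le N$ on the exceptional set. By \eqref{EQ:contr} and symmetry,
\[
\limsup_{N\to\infty}\uE e^{-\theta x_n}\le\frac{4e^{-\theta B}}{\sigma^2\theta^2}\le e^{-\theta B/2}\le\theta^{5/2}.
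\]
Jensen's inequality gives the bound on $\uE x_n$. By \eqref{EQ:p} and $J\le Z_\theta$, the throughput per device is at most
\[
\lambda_0+\eta\,\uE J/N+o(1)\le\lambda_0+\eta\theta^{5/2}+o(1).
\]
All other arrivals are dropped, so $\liminf_Nd_B\ge\delta-\eta\theta^{5/2}\ge\delta/2$.
\end{IEEEproof}

\section{Numerical Results} \label{S:Num}

Table~\ref{TB:1} evaluates Theorem~\ref{T:1} for $\eta=2$, the ratio used in several experiments of \cite{Choi20}. Here $\lambda_0\approx0.1353$ and $(e\eta)^{-1}\approx0.1839$. The entries are computed from \eqref{EQ:gamma} and \eqref{EQ:u}. They are large-system statements, not simulation results.

\begin{table}[h]
\centering
\caption{Outcome of a burst that leaves $b$ packets at every device ($\eta=2$, $N\to\infty$).}
\label{TB:1}
\begin{tabular}{ccccc}
\hline
$\lambda$ & $\gamma$ & $u$ & Recovery & Collapse\\
\hline
0.136 & 0.0053 & 1.10 & $b\le113$ & $b\ge132$\\
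0.140 & 0.0364 & 1.28 & $b\le12$ & $b\ge20$\\
0.150 & 0.111 & 1.52 & $b\le2$ & $b\ge7$\\
\hline
\end{tabular}
\end{table}

An empty system has $Z_\gamma=\eta L>uL$, so it passes the recovery test at every rate below $(e\eta)^{-1}$. This is consistent with the short queues observed in \cite{Choi20}, where each run starts empty and lasts 4000 slots. At $\lambda=0.15$, however, one burst of seven packets per device makes a large system collapse permanently.

\section{Concluding Remarks} \label{S:Con}

In this paper, we studied large fast retrial systems with equal Poisson arrival rates above the stability limit. The negative root of the QoS equation gave a test for recovery and collapse that applies to all initial backlogs. Its recovery threshold is optimal at every load considered, and its two thresholds meet as the overload $\delta$ vanishes. For small $\delta$, we also found the orders of the logarithm of the lifetime and of the critical buffer size.

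Some questions remain. At a fixed load, Theorem~\ref{T:1} does not decide all states with $L\le Z_\gamma\le uL$, and we do not claim that its collapse threshold is optimal. The constants in Theorems~\ref{T:2} and~\ref{T:3} are not matched, and we have not quantified how large $N$ must be. The case of unequal arrival rates is also left open.

\end{document}
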